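\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{Propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\boldsymbol{\gamma}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Remaining loads in parallel exponential queues where impatient customers choose their server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $c$ exponential servers with different rates. Each customer sees the remaining loads, has a separate patience for each server, and takes the server that leaves the most slack, or else leaves. A server without work either starts a background job or has its idle time counted as a negative load. For Poisson arrivals and an arbitrary joint distribution of the patiences we find the stationary density of the loads in closed form. This covers every additive random utility model of choice, logit and probit included.

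For general arrivals we solve the variant where abandonment and background jobs are governed by the expected cost of the best server. When the load differences start in equilibrium, this quantity is exactly the load of one pooled server. For phase type arrivals and constant patience this gives a formula of the kind found by Swensen.

Finally, take an infinitely long, critically loaded ring with Poisson arrivals, where each customer can use two neighbouring servers. With constant patience $\tau$ the loss probability is asymptotic to $8\pi^2/\tau^3$, against $1/\tau$ without choice. The exponent is the same for symmetric random preferences with a third moment.
\end{abstract}

\section{Introduction}\label{intro}

In a multiserver queue with impatient customers, the fate of a new customer is decided by the work that each server still has to do. Gnedenko and Kovalenko (1968) used these remaining loads to solve the M/M/$c$ queue with waiting time bounded by $\tau$. Swensen (1986, 2022) found their joint distribution for Coxian and phase type arrivals. When all servers are busy and have rate $\mu$, the density has the form
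\begin{equation}\label{eq:classic}
\exp(-\mu(v_1+\cdots+v_c))\,w(\tau\wedge\min v_i),
\end{equation}
where $w$ is a sum of exponentials.

In that model only the smallest load matters to a customer, and its distribution can be found directly, see Choi, Kim and Zhu (2004) and Kawanishi and Takine (2015). Swensen (2022) points out that the joint distribution also describes particular groups of servers. It becomes indispensable when customers care which server they get. A patient will wait longer for a nearby clinic, and an applicant will wait longer for one type of housing than for another. Every load then influences every decision.

We will let each customer have a vector of patiences, one for each server, with an arbitrary joint distribution. The main message is that the structure of (\ref{eq:classic}) survives, with the minimum replaced by an expected minimum. The reason is that the probabilities of choosing the servers form the gradient of this expectation. In the theory of discrete choice this is the Williams--Daly--Zachary theorem, see McFadden (1981). Here it allows the integrals in the Kolmogorov forward equations to be evaluated.

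There are three main results. Theorem \ref{th:1} gives the stationary density and the stability condition for Poisson arrivals. Theorem \ref{th:2} allows any arrival process, provided that abandonment and the release of background work depend on the loads only through the expected minimum. Theorem \ref{th:3} determines the losses in the long chain of Jordan and Graves (1995), operated as a queue with long patience near critical load.

Throughout, service times are exponential, customers see the actual loads, and all customers weigh time equally. Servers without work are treated according to the conventions stated below. We do not cover general preferences when all idle servers simply count as having load zero.

The closest exact results concern first-come first-served systems where each customer class has a set of compatible servers and is indifferent between them. Product forms for these were found by Visschers, Adan and Weiss (2012) and Adan and Weiss (2014). Gardner and Righter (2020) include exponential patience, and Castro, Nazerzadeh and Yan (2020) treat an N-system with exponential patience. Bonald, Comte and Mathieu (2017) give recursions for rings of collaborating servers without impatience. For identical servers and one class, general patience goes back to Baccelli and H\'ebuterne (1981). Models where customers trade preference against delay have been studied through approximations and bounds, as in Dong, Yom-Tov and Yom-Tov (2019) for hospitals and Ashlagi, Leshno, Qian and Saberi (2020) for waiting lists. We know of no earlier explicit stationary distribution for general preferences and an arbitrary number of servers.

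Section \ref{sec:2} treats Poisson arrivals, Section \ref{sec:3} general arrivals and Section \ref{sec:4} the ring. The forward equations are solved in Appendix A, and the supporting lemmas are in Appendix B. We write $\one=(1,\ldots,1)\in\R^c$ and $x^{\pm}=\max(\pm x,0)$. The vector $v$ with its $j$th coordinate replaced by $u$ is denoted $(u,v_{-j})$.

\section{Distribution of remaining loads}\label{sec:2}

Server $j$ works in order of assignment, and its service times are independent and exponential with rate $\mu_j>0$. Let $t+V_j(t)$ be the time at which it finishes the work assigned to it up to time $t$. Thus $V_j$ decreases at unit speed, and a job of length $s$ changes it to $V_j^++s$. We consider two conventions.

In the {\em background case}, a server whose load reaches zero starts a background job with the same exponential distribution. The state space is $S=(0,\infty)^c$. Equivalently, appointments or items of type $j$ become available at the points of a Poisson process of rate $\mu_j$, unclaimed ones are wasted, and $V_j$ is the time until the first unclaimed one.

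In the {\em idle case} there are no background jobs, and $-V_j$ is the idle time of an idle server. The state space is $S=\R^c$.

Customers arrive in a Poisson process of rate $\lambda$. They carry independent copies of a vector $\xi=(\xi_0,\ldots,\xi_c)$ with entries in $[-\infty,\infty)$, not all $-\infty$. Arrivals, vectors and service times are independent. With $V_0=0$, a customer takes the option $j$ that maximizes $\xi_j-V_j$, where option $0$ is to leave. Ties are broken by any fixed rule. When $\xi_0$ is finite, $\xi_j-\xi_0$ is the patience for server $j$, and the customer takes the server with most slack or leaves if all slacks are negative.

Let $\lambda_j(v)$ be $\lambda$ times the probability of choosing $j$ in state $v$, and put
\begin{equation}\label{eq:GH}
G(v)=\lambda E\Big[\max_{0\le j\le c}(\xi_j-v_j)-\max_{0\le j\le c}\xi_j\Big],\qquad
H(v)=\sum_{j=1}^c\mu_jv_j^++G(v),
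\end{equation}
where $v_0=0$. The function $G$ is finite, convex, nonincreasing and Lipschitz. Let $F=\{j\ge 0:\xi_j>-\infty\}$ be the set of options open to the customer.

\begin{Assumption}\label{ass:1}
\begin{itemize}
\item[i)] $P(j\in F)>0$ for $j=1,\ldots,c$.
\item[ii)] $\lambda P(F\subseteq A)<\sum_{j\in A}\mu_j$ for every nonempty $A\subseteq\{1,\ldots,c\}$.
\end{itemize}
\end{Assumption}

{\em Remark 1.} Part $ii)$ only concerns customers who never leave. It holds automatically if $\xi_0$ is finite. No moments, continuity or independence are required of the entries of $\xi$.

\begin{Theorem}\label{th:1}
Consider the background case or the idle case with Poisson arrivals. Under Assumption \ref{ass:1} the loads have a unique stationary distribution, with density
\begin{equation}\label{eq:main}
f(v)=\frac1Z\exp\Big(-\sum_{j=1}^c\mu_jv_j^+-G(v)\Big),\qquad v\in S,
\end{equation}
where $Z=\int_Se^{-H}<\infty$. The distribution of $V(t)$ converges to it in total variation from every initial state. If Assumption \ref{ass:1} $ii)$ fails, there is no stationary distribution.
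\end{Theorem}

The proof is in Appendix A. The first step is the identity $\lambda_j=-\partial_jG$. The second is to show that the jumps made by server $j$ alone enter a state $v$ with $v_j>0$ at rate $\mu_jf(v)$, which balances the forward equation. The last step is a minorization argument.

Since Poisson arrivals see time averages, customers join server $j$ at rate $\int\lambda_jf$. Their waiting time is distributed as $v_j^+$ under the density proportional to $\lambda_jf$.\\

{\em Remark 2.} For identical servers with $\xi_0=0$ and $\xi_j=\tau$ we have $G(v)=-\lambda(\tau\wedge\min v_i)$, which is the Poisson case of (\ref{eq:classic}). More generally, suppose that class $k$ has rate $\alpha_k$, a set $A_k$ of compatible servers and a random patience $\tau_k\ge0$. Then $G(v)=-\sum_k\alpha_kE[\tau_k\wedge\min_{j\in A_k}v_j]$. The idle case is then the first-come first-served system that assigns the longest idle server, cf.\ Adan, Boon and Weiss (2019).\\

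{\em Remark 3.} In the logit model $\xi_j=a_j+\theta\epsilon_j$, where $a_0=0$ and the $\epsilon_j$ are independent standard Gumbel variables. In the background case,
\[
f(v)\propto \exp\Big(-\sum_{j=1}^c\mu_jv_j\Big)\Big(1+\sum_{j=1}^ce^{(a_j-v_j)/\theta}\Big)^{-\lambda\theta}.
\]
Suppose $\lambda>\sum\mu_j$, and change variables to the choice probabilities $(p_0,\ldots,p_c)$. They have the Dirichlet distribution with parameters $\theta(\lambda-\sum\mu_j),\theta\mu_1,\ldots,\theta\mu_c$, conditioned on $p_j/p_0<e^{a_j/\theta}$ for $j=1,\ldots,c$.\\

The next result concerns groups of servers, the subject of the Palm--Jacob{\ae}us formula.

\begin{Propo}\label{pr:1}
Under Assumption \ref{ass:1}, let $V$ have density (\ref{eq:main}). The loads of any group of servers have a log-concave density, and any two bounded increasing functions of $V$ have nonnegative covariance. Lowering a service rate, or adding a Poisson stream of customers with any preferences, makes $V$ stochastically larger, provided that Assumption \ref{ass:1} still holds.
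\end{Propo}

{\em Proof.} The function $H$ is convex, and marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). The maximum in (\ref{eq:GH}) is submodular in $v$, so $f(u\vee v)f(u\wedge v)\ge f(u)f(v)$. On a product of intervals this inequality implies the covariance statement (Karlin and Rinott, 1980). Each of the two changes multiplies $f$ by an increasing function. By the covariance statement, it cannot lower the mean of a bounded increasing function. $\blacksquare$\\

The formula also measures how well waiting times allocate the servers. Take the background case with $\xi_0=0$ and $E\xi_j^+<\infty$, and regard $\xi_j$ as the value of being served by $j$. Let $R$ be the stationary rate at which value is collected, before waiting costs. Let $R^*$ be the largest such rate for a static randomized rule that sees $\xi$ and sends customers to each $j$ at rate at most $\mu_j$.

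\begin{Propo}\label{pr:2}
In this setting, under Assumption \ref{ass:1},
\[
R^*-R=c-E\big[H(V)-\inf\nolimits_SH\big]\in[0,c].
\]
Suppose in addition that $H$ has a minimizer $v^*\in S$ at which it is twice differentiable with positive definite Hessian. If $\lambda,\mu_1,\ldots,\mu_c$ are all multiplied by $n\to\infty$, then $R^*-R\to c/2$.
\end{Propo}

Ashlagi et al.\ (2020) proved an upper bound of this type when customers see queue lengths. The identity is what (\ref{eq:main}) adds in the present model.\\

{\em Proof.} Put $\tilde H=H+\lambda E\max_j\xi_j$. The static problem has finitely many constraints, and serving nobody satisfies them strictly. Lagrangian duality therefore gives $R^*=\inf_S\tilde H$. The value collected by a customer is the maximum in (\ref{eq:GH}) plus the load of the chosen server. Since $\partial_jH=\mu_j-\lambda_j$,
\[
R=E\tilde H(V)-\sum_{j=1}^cE[V_j\partial_jH(V)]=E\tilde H(V)-c
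\]
by partial integration, which Lemma \ref{lem:int} justifies. The stationary assignment is itself a feasible static rule, so $R\le R^*$.

For the limit, the convex functions $h_n(x)=n[H(v^*+x/\sqrt n)-H(v^*)]$ converge locally uniformly to a positive definite quadratic form $h$. By convexity there is $a>0$ with $h_n(x)\ge a|x|$ for $|x|\ge1$ and large $n$. Dominated convergence gives $\int h_ne^{-h_n}/\int e^{-h_n}\to\int he^{-h}/\int e^{-h}=c/2$. $\blacksquare$

\section{The virtual waiting time for general arrivals}\label{sec:3}

Now let $\xi_1,\ldots,\xi_c$ be integrable with $E\xi_j\ge0$. Adding a common constant achieves the last condition without changing the choice of server. Define
\[
U(v)=E\min_{1\le j\le c}(v_j-\xi_j),\qquad \mu=\mu_1+\cdots+\mu_c .
\]
This expected cost of the best server takes the place of the virtual waiting time $\min v_j$. With $b=E\max_{j\geq 1}\xi_j$ it satisfies
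\begin{equation}\label{eq:U}
U(v+x\one)=U(v)+x,\qquad \min v_j-b\le U(v)\le\min v_j .
\end{equation}

The model of this section is as follows. The $n$th customer has a patience $\tau_n$ and stays if $U(V)\le\tau_n$ on arrival. Whenever $U(V)$ reaches zero, background jobs are released until it is positive. Every admitted job of either kind draws a new vector $\xi$ and goes to the server that minimizes $V_j-\xi_j$. By (\ref{eq:U}) no server is ever idle. The arrival times and patiences, together with any auxiliary variables such as phases, are called the input. The input is arbitrary, except that it has finitely many arrivals in finite time and is independent of the preferences and service times.\\

{\em Remark 4.} For logit preferences, $\min_j(v_j-\xi_j)=U(v)-\zeta$, where $\zeta$ is a centred Gumbel variable. It is independent of the chosen server, and its distribution does not depend on $v$. The customers of Section \ref{sec:2} with patiences $\tau+\xi_j$ therefore behave exactly as the present customers with patience $\tau+\zeta$. The rules for background jobs in the two sections differ in general, and agree when $\xi=0$.\\

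Write $v=x\one+y$ with $x=U(v)$ and $U(y)=0$, and use the differences $y_j-y_c$, $j<c$, as coordinates for $y$. By (\ref{eq:U}), $dv=dx\,dy$ and all $y_j\ge0$. Hence
\[
\nu(dy)=N^{-1}\exp\Big(-\sum_j\mu_jy_j\Big)dy
\]
is a probability distribution for a finite constant $N$.

\begin{Theorem}\label{th:2}
In the model of this section, put $X(t)=U(V(t))$ and $Y(t)=V(t)-X(t)\one$. Suppose that $X(0)>0$, and that $Y(0)$ has distribution $\nu$ and is independent of $X(0)$ and the input.

Then $X$ is distributed as the load of one exponential server of rate $\mu$, with background jobs and with the same input and initial load. For every $t$, the vector $Y(t)$ has distribution $\nu$ and is independent of the input and of $(X(s))_{s\le t}$. In particular, if $X(t)$ has density $q$, then $V(t)$ has density
\begin{equation}\label{eq:pool}
N^{-1}\exp\Big(-\sum_j\mu_jv_j+\mu U(v)\Big)q(U(v)).
\end{equation}
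\end{Theorem}

Thus the losses are exactly those of a single pooled server, whatever the preferences are. The argument is of the kind used by Rogers and Pitman (1981) for functions of Markov processes.\\

{\em Proof.} Consider first a single assignment on all of $\R^c$. Server $j$ is chosen with probability $p_j(v)$, and an exponential variable of rate $\mu_j$ is added to $v_j$. The function $u\mapsto U(u,v_{-j})$ is Lipschitz, has derivative $p_j$ almost everywhere, and tends to $-\infty$ as $u\to-\infty$. If the density before the assignment is (\ref{eq:pool}), the density after it is therefore
\begin{align*}
&N^{-1}e^{-\sum_i\mu_iv_i}\sum_j\mu_j\int_{-\infty}^{v_j}\big(e^{\mu U}q(U)\,\partial_jU\big)(u,v_{-j})\,du\\
&\qquad=N^{-1}e^{-\sum_i\mu_iv_i+\mu U(v)}\int_{-\infty}^{U(v)}q(x)\,\mu e^{-\mu(U(v)-x)}dx .
\end{align*}
This is (\ref{eq:pool}) with $q$ replaced by its convolution with the exponential density of rate $\mu$.

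Let $(X,Y)$ and $(X+\Delta,Y')$ be the coordinates before and after the assignment. The choice depends on $v$ only through $y$, so $(\Delta,Y')$ is independent of $X$. For bounded $\varphi$ and real $\omega$ the computation above gives
\[
Ee^{i\omega X}\,E[e^{i\omega\Delta}\varphi(Y')]=Ee^{i\omega X}\,\frac{\mu}{\mu-i\omega}\int\varphi\,d\nu .
\]
Take $X$ Gaussian and cancel the first factor. It follows that if $Y$ has distribution $\nu$, then $\Delta$ is exponential with rate $\mu$, $Y'$ has distribution $\nu$, and the two are independent.

In the queue, $Y$ is constant between admissions. Let $Y_n$ be its value after the $n$th admitted job, and let $\Delta_n$ be the corresponding jump of $X$. Given $X(0)$, the input and the first $n$ assignments, the distribution of $(\Delta_{n+1},Y_{n+1})$ depends only on $Y_n$. By induction, $\Delta_1,\ldots,\Delta_n,Y_n$ are independent with the distributions just found, and they are independent of $X(0)$ and the input. This identifies the process $X$.

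The event that exactly $n$ jobs are admitted up to time $t$, and the path of $X$ on this event, are determined by $X(0)$, the input and $\Delta_1,\ldots,\Delta_n$. Summing over $n$ gives the statement about $Y(t)$. $\blacksquare$\\

Now let the inter-arrival distribution be of phase type $(\g,T)$ with $m$ phases. Let $\e$ be the column of $m$ ones, $\g\e=1$ and $\mathbf T=-T\e$, and define
\[
C=\mu\e\g+T,\qquad \hat{\mathbf v}=\g(\mu I_m-T)^{-1},\qquad
\kappa=-\mu\hat{\mathbf v}e^{C\tau}(I_m-\e\g)T^{-1}\e .
\]

\begin{Propo}\label{pr:3}
In the model of this section, suppose that the arrivals form a renewal process of phase type with $T+\mathbf T\g$ irreducible, and that the patience is a constant $\tau\in(0,\infty)$. Then the phase and the loads have a unique stationary distribution. Under it the density of the loads is proportional to
\[
\exp\Big(-\sum_j\mu_jv_j\Big)\Big\{e^{\mu x}\,\hat{\mathbf v}e^{C(\tau-x)}\e+\kappa\Big\},\qquad x=\tau\wedge U(v),\quad U(v)>0 .
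\]
\end{Propo}

The proof is in Appendix A. The first term is the expression of Swensen (2022), in the matrix form of Kawanishi and Takine (2015), with $U(v)$ in place of $\min v_i$. The constant $\kappa$ is due to the background jobs, and it vanishes for $m=1$.

\section{Losses on a ring}\label{sec:4}

We return to Section \ref{sec:2} and place $c\ge3$ servers of rate one on a ring. For each $j$ there is a Poisson stream of rate $\rho$ whose customers can use only servers $j$ and $j+1$. They have $\xi_0=0$, $\xi_j=\tau+\zeta$ and $\xi_{j+1}=\tau+\zeta'$, where $\tau>0$.

\begin{Assumption}\label{ass:2}
The pair $(\zeta,\zeta')$ is exchangeable, its distribution does not depend on $c$, $\rho$ or $\tau$, and $E\zeta=0$, $E|\zeta|^3<\infty$.
\end{Assumption}

Define
\[
\Phi(d)=\tfrac12E|d+\zeta-\zeta'|,\qquad z_\infty=\int_\R e^{-\Phi},\qquad
\sigma^2=z_\infty^{-1}\int_\R x^2e^{-\Phi(x)}dx .
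\]
The function $\Phi$ is even and convex, with $\Phi(d)\ge|d|/2$. For real $\beta$, let $\Lambda(\beta)$ be the smallest eigenvalue of
\begin{equation}\label{eq:airy}
-\tfrac12\sigma^2\psi''+\beta x\psi=\Lambda\psi\quad\mbox{on }(0,1),\qquad \psi(0)=\psi(1)=0 .
\end{equation}
Let $\psi$ be its positive eigenfunction with $\int\psi^2=1$, extended by zero to $\R$.

\begin{Theorem}\label{th:3}
Under Assumption \ref{ass:2}, in the background case and in the idle case, the stationary loss probability has a limit $L(\rho,\tau)$ as $c\to\infty$, and $V_1$ has a limiting distribution. If then $\tau\to\infty$ and $\tau^3(1-\rho)\to\beta\in\R$, we have
\[
\tau^3L(\rho,\tau)\to\tfrac12\sigma^2\psi'(1)^2,
\]
and the limiting distribution of $V_1/\tau$ converges in total variation to the one with density $\psi^2$. In particular $L(1,\tau)\sim\pi^2\sigma^2/\tau^3$.
\end{Theorem}

{\em Remark 5.} For the first-come first-served chain with constant patience, $\zeta=\zeta'=0$ and $\sigma^2=8$. At $\rho=1$ the loss is asymptotic to $8\pi^2/\tau^3$, and $V_1/\tau$ has limiting density $2\sin^2\pi x$. For an isolated server in the idle case, (\ref{eq:main}) gives the loss $1/(\tau+2)$ and a uniform limit.\\

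{\em Proof.} For neighbouring loads $x,y$ put $s=(x+y)/2$ and $d=y-x$. Define
\begin{align*}
\Psi(u,d)&=E\max(u,\zeta+d/2,\zeta'-d/2),\\
h(x,y)&=(1-\rho)s+\tfrac12(x^-+y^-)+\rho\Psi(s-\tau,d)\\
&=\tfrac12(x^++y^+)+\rho E\max(0,\tau+\zeta-x,\tau+\zeta'-y)-\rho\tau .
\end{align*}
By Theorem \ref{th:1} the stationary density is $Z_c^{-1}\prod_jk(v_j,v_{j+1})$, where $k=e^{-h}$.

The kernel $k$ is positive and symmetric. It is square integrable, since the last line shows that $h$ grows at least linearly. Let $K$ be the associated operator on $L^2(0,\infty)$ or $L^2(\R)$, according to the case. By the Perron--Jentzsch theorem its largest eigenvalue $z=z(\rho,\tau)$ is simple and exceeds all others in modulus, and the normalized eigenfunction $\phi$ is positive.

Hence $Z_c=\mathrm{tr}\,K^c\sim z^c$, and the kernel of $(K/z)^{c-1}$ tends to $\phi(x)\phi(y)$ in $L^2$. It follows that the density of $(V_1,V_2)$ tends to $\phi(x)k(x,y)\phi(y)/z$ in $L^1$. So the loss probability $L_c$ has a limit $L$, and $V_1$ has limiting density $\phi^2$.

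Almost everywhere, $-\partial h/\partial\tau$ equals $\rho$ times the probability that a customer facing $(x,y)$ leaves. Thus $\partial\log Z_c/\partial\tau=c\rho L_c$. Moreover $h$ is jointly convex in $(x,y,\tau)$, so $\log Z_c$ is concave in $\tau$ by Pr\'ekopa's theorem. Letting $c\to\infty$ in the tangent inequality gives
\[
\log z(\rho,t\tau)-\log z(\rho,\tau)\le(t-1)\tau\rho L(\rho,\tau),\qquad t>0 .
\]
By Lemma \ref{lem:eig}, $\tau^2$ times the left side tends to $\Lambda(\beta)-t^{-2}\Lambda(\beta t^3)$. Let $t\to1$ from each side. Since $\Lambda'(\beta)=\int x\psi^2$, this yields
\[
\tau^3L\to2\Lambda(\beta)-3\beta\int x\psi^2 .
\]
Now multiply (\ref{eq:airy}) by $2x\psi'$ and integrate, using $\frac12\sigma^2\int\psi'^2=\Lambda-\beta\int x\psi^2$. This shows that the limit equals $\frac12\sigma^2\psi'(1)^2$. The statement about $V_1/\tau$ follows from the second part of Lemma \ref{lem:eig}. For $\beta=0$ we have $\psi(x)=\sqrt2\sin\pi x$. $\blacksquare$

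\section*{Appendices}
\appendix

\section{Stationary solutions of the forward equations}

{\em Proof of Theorem \ref{th:1}.} Fix $\xi$ and $v_{-j}$. Except at one value of $v_j$, the maximum in (\ref{eq:GH}) has derivative $-1$ in $v_j$ if $j$ is chosen, and derivative $0$ otherwise. By Fubini's theorem,
\begin{equation}\label{eq:grad}
\partial_jG=-\lambda_j
\end{equation}
almost everywhere on every line parallel to the $j$th axis. By Lemma \ref{lem:int}, $f$ is a bounded probability density.

Suppose that the state has density $f$. Jobs assigned to $j$ then produce a state $v$ with $v_j>0$ at the rate
\[
Q_jf(v)=\int_{u_0}^{v_j}(\lambda_jf)(u,v_{-j})\,\mu_je^{-\mu_j(v_j-u^+)}du+\delta f(0,v_{-j})\mu_je^{-\mu_jv_j}.
\]
Here $(u_0,\delta)=(0,1)$ in the background case and $(u_0,\delta)=(-\infty,0)$ in the idle case. For $v_j\le0$ put $Q_jf(v)=0$. The stationary forward equation is
\begin{equation}\label{eq:fwd}
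-\sum_{j=1}^c\partial_jf+\sum_{j=1}^c\lambda_jf=\sum_{j=1}^cQ_jf .
\end{equation}
In the integral the factors $e^{\pm\mu_ju^+}$ cancel. So for $v_j>0$, (\ref{eq:grad}) gives
\[
Q_jf(v)=\frac{\mu_j}{Z}e^{-\sum_i\mu_iv_i^+}\Big[\int_{u_0}^{v_j}\partial_ue^{-G(u,v_{-j})}du+\delta e^{-G(0,v_{-j})}\Big]=\mu_jf(v).
\]
In the idle case we have used that $G(u,v_{-j})\to\infty$ as $u\to-\infty$, by Assumption \ref{ass:1} $i)$. Also $-\partial_jf+\lambda_jf=\mu_j1\{v_j>0\}f$ almost everywhere. Hence (\ref{eq:fwd}) holds, and it does so for each $j$ separately.

We next deduce that $f$ is stationary. Put
\[
g=\Big(\lambda-\sum_{j=1}^c\lambda_j\Big)f+\sum_{j=1}^cQ_jf=\lambda f-\sum_{j=1}^c\partial_jf .
\]
This function is nonnegative and integrable. Since $f$ is bounded and locally Lipschitz,
\begin{equation}\label{eq:occ}
\int_0^\infty e^{-\lambda s}g(v+s\one)\,ds=f(v)
\end{equation}
along almost every line in direction $\one$.

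Start the process from the finite measure $g(v)dv$, and let $t_1$ be the time of the first arrival or background job. By (\ref{eq:occ}), the occupation density before $t_1$ is $f$. The first event is an arrival in state $v$ with density $\lambda f(v)$. In the background case, (\ref{eq:occ}) also shows that it is a hit of the face $v_j=0$ with density $f(0,v_{-j})$. Consequently $V(t_1)$ again has density $g$. For bounded $\varphi$ it follows that
\[
E_g\int_0^{t_1}\big[\varphi(V(s+t))-\varphi(V(s))\big]ds
=E_g\int_{t_1}^{t_1+t}\varphi(V(s))ds-E_g\int_0^t\varphi(V(s))ds=0 .
\]
By the Markov property the left side is $\int f\,(P_t\varphi-\varphi)$, where $P_t$ is the transition operator. Thus $f$ is stationary.

By Lemma \ref{lem:min} $i)$ the chain $V(n)$, $n=0,1,\ldots$, is irreducible and aperiodic. Such a chain, if it has a stationary distribution, converges to it in total variation from almost every state under that distribution (Roberts and Rosenthal, 2004, Theorem 4). As $f>0$, this covers every initial distribution with a density. Lemma \ref{lem:min} $ii)$ extends it to every initial state. The distance to stationarity is nonincreasing in $t$, so convergence holds in continuous time, and uniqueness follows.

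Finally, suppose that some stationary distribution exists. Let $r_j$ and $r_j'$ be the rates of customers and of background jobs at server $j$. The integrable variable $V_j^+(1)-V_j^+(0)$ has mean zero, so $r_j+r_j'=\mu_jP(V_j>0)$. Arbitrarily long intervals without arrivals have positive probability. Hence $r_j'>0$ in the background case, and $P(V_j>0)<1$ in the idle case. In both cases $r_j<\mu_j$. Since $\lambda P(F\subseteq A)\le\sum_{j\in A}r_j$, Assumption \ref{ass:1} $ii)$ holds. $\blacksquare$\\

{\em Remark 6.} The gradient property is necessary for a formula of this type. Take the background case with arbitrary continuous rates $\lambda_j(v)$. Suppose that one positive $C^1$ function $w$ makes $e^{-\sum\mu_jv_j}w(v)$ a solution of (\ref{eq:fwd}) for all $(\mu_1,\ldots,\mu_c)$ in an open set. After the exponential is cancelled, the equation is affine in the service rates. The coefficient of $\mu_j$ gives $w(v)=w(0,v_{-j})+\int_0^{v_j}(\lambda_jw)(u,v_{-j})du$, that is, $\lambda_j=\partial_j\log w$.\\

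{\em Proof of Proposition \ref{pr:3}.} Consider the single server of Theorem \ref{th:2}. Every jump of its load starts in $[0,\tau]$, so the load returns to zero in finite mean time. Together with the phase these returns form a Markov renewal process, and a stationary distribution exists. Let the row vector $\mathbf q(x)$ be its density. The forward equation and the balance of level crossings read
\begin{align*}
-\mathbf q'(x)&=\mathbf q(x)\big(T+1\{x>\tau\}\mathbf T\g\big)+\mu e^{-\mu x}\Big[\mathbf q(0)+\int_0^{x\wedge\tau}e^{\mu u}\mathbf q(u)\mathbf T\,du\;\g\Big],\\
\mathbf q(x)\e&=e^{-\mu x}\Big[\mathbf q(0)\e+\int_0^{x\wedge\tau}e^{\mu u}\mathbf q(u)\mathbf T\,du\Big].
\end{align*}
The eigenvalues of the generator $T+\mathbf T\g$ have nonpositive real parts. So for $x>\tau$ the only integrable solution of the first equation is proportional to $e^{-\mu x}$. Inserting the second equation in the first gives
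\[
-\mathbf q'=\mathbf q\big(C+1\{x>\tau\}\mathbf T\g\big)+\mu e^{-\mu x}\mathbf q(0)(I_m-\e\g).
\]

The matrix $\mu I_m-C$ is a rank-one perturbation of $\mu I_m-T$. It is invertible because $1-\mu\hat{\mathbf v}\e=\hat{\mathbf v}\mathbf T$ is the Laplace transform of the inter-arrival time at $\mu$, which is positive. Define $\mathbf w$ by
\begin{equation}\label{eq:w}
\mathbf w(\mu I_m-C)=\mu\mathbf q(0)(I_m-\e\g).
\end{equation}
Multiplication by $\e$ shows that $\mathbf w\mathbf T=0$. Therefore $\tilde{\mathbf q}(x)=\mathbf q(x)-e^{-\mu x}\mathbf w$ solves $-\tilde{\mathbf q}'=\tilde{\mathbf q}(C+1\{x>\tau\}\mathbf T\g)$.

For $x>\tau$ the left side is $\mu\tilde{\mathbf q}$, so $\tilde{\mathbf q}(\tau)(\mu I_m-T)$ is a multiple of $\g$. Hence $\tilde{\mathbf q}(x)=p\hat{\mathbf v}e^{C(\tau-x)}$ on $[0,\tau]$ for a constant $p$. With $\mathbf q(0)=\tilde{\mathbf q}(0)+\mathbf w$, equation (\ref{eq:w}) becomes $-\mathbf wT=\mu\tilde{\mathbf q}(0)(I_m-\e\g)$. So $\mathbf w\e=p\kappa$.

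Start the phase and $X$ from this distribution, and start $Y$ independently from $\nu$. By Theorem \ref{th:2} the resulting distribution is stationary, and (\ref{eq:pool}) gives the stated density. If there were two stationary distributions, there would be two mutually singular ones. Lemma \ref{lem:min} $iii)$ excludes this. $\blacksquare$

\section{Some lemmas}

\begin{lemma}\label{lem:int}
Under Assumption \ref{ass:1} there are $a>0$ and $a'$ such that $H(v)\ge a|v|-a'$ on $\R^c$.
\end{lemma}

{\em Proof.} By dominated convergence, as $t\to\infty$, $H(tv)/t$ tends to
\begin{align*}
\sum_j\mu_jv_j^+-\lambda E\min_{j\in F}v_j
={}&\int_0^\infty\Big[\sum_{j:v_j>s}\mu_j-\lambda P(F\subseteq\{j:v_j>s\})\Big]ds\\
&+\lambda\int_0^\infty P(v_j<-s\mbox{ for some }j\in F)\,ds .
\end{align*}
This is positive for $v\ne0$. Since $H$ is Lipschitz, the convergence is uniform on the unit sphere. $\blacksquare$

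\begin{lemma}\label{lem:min}
\begin{itemize}
\item[i)] In Section \ref{sec:2}, under Assumption \ref{ass:1} $i)$, fix an initial state. For all large $t$, the distribution of $V(t)$ dominates a positive multiple of Lebesgue measure on $(0,1)^c$.
\item[ii)] In the same setting, the mass of the singular part of this distribution tends to zero.
\item[iii)] In the setting of Proposition \ref{pr:3}, consider all initial states with $\max v_j\le M$. The distributions of the phase and the loads at time $M+1$ dominate a common nonzero measure.
\end{itemize}
\end{lemma}

{\em Proof.} $i)$ In the background case, suppose that no customer arrives before $t>\max v_j$. The loads at time $t$ are then independent exponential variables, which proves the claim.

In the idle case, choose $a$ so that each event $B_j=\{\xi_j\ge-a,\ \max_{i\geq 0}\xi_i\le a\}$ has positive probability. If $V_j<-2a$, a customer in $B_j$ stays and chooses a server $i$ with $V_i\le V_j+2a<0$.

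Let $t>\max v_j^++2a+2$. Require that nobody arrives before $t-1$ and that exactly $c$ customers arrive in $(t-1,t)$. Require also that each is in $B_j$ for the first server $j$ not yet used, and that each finishes in $(t,t+1)$. These customers go to distinct idle servers. Their service times lie in $(0,2)$, where the exponential densities are bounded below. This proves $i)$.

$ii)$ Every server eventually receives a job. This is clear in the background case. In the idle case, suppose that $j$ never does. Once $V_j<-2a$, each customer in $B_j$ chooses a server $i$ with $V_i\le V_j+2a$, after which $V_i>V_j+2a$ forever. This can happen at most $c-1$ times, whereas infinitely many such customers arrive.

Now fix the arrival times and one of the countably many assignments of jobs up to time $t$ in which every server is used. For this assignment, $V_j(t)$ is the last service time at $j$ plus a function of the earlier service times at $j$. The vector defined in this way has a density. So the singular mass is at most the probability that some server is unused at time $t$.

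$iii)$ Choose $a$ with $P(\max_j|\xi_j|\le a)>0$, and put $M'=M+2a+b+\tau+2$. Condition on the input. Require that each of the first $c$ admitted jobs has $\max_j|\xi_j|\le a$ and finishes in $(M',M'+1)$.

As long as a server is unused, (\ref{eq:U}) shows that another job is admitted by time $M$. This job goes to an unused server, because $M'>M+2a$. After $c$ jobs, $U(V)>\tau$ up to time $M+1$, so nothing more is admitted. The service times involved are at most $M'+1$. Hence the conditional distribution of $V(M+1)$ dominates a fixed multiple of Lebesgue measure on a fixed cube. By irreducibility, each phase has probability bounded below at time $M+1$. $\blacksquare$\\

The last lemma is a scaling limit of a kind familiar for one-dimensional interfaces, cf.\ Ioffe, Shlosman and Velenik (2015). We give a direct proof for the present kernel.

\begin{lemma}\label{lem:eig}
Under Assumption \ref{ass:2}, let $\tau\to\infty$ and $\tau^3(1-\rho)\to\beta$. Then $\tau^2\log(z/z_\infty)\to-\Lambda(\beta)$, and $\sqrt\tau\phi(\tau\,\cdot)\to\psi$ in $L^2(\R)$.
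\end{lemma}

{\em Proof.} In the background case, extend $\phi$ by zero. Put $\varepsilon=1-\rho$, and keep the notation $s=(x+y)/2$, $d=y-x$. Let $a_r$ be the probability density proportional to $e^{-r\Phi}$. If $r=1+O(\tau^{-3})$, its normalizing constant is $z_\infty+O(\tau^{-3})$. For $\|u\|_2=1$ define
\[
D_r(u)=\frac12\iint a_r(d)(u(x)-u(y))^2dx\,dy=1-\iint a_r(d)u(x)u(y)\,dx\,dy .
\]
The variable $\max(\zeta+d/2,\zeta'-d/2)$ has mean $\Phi(d)$ and is at least $(\zeta+\zeta')/2$. Therefore
\begin{equation}\label{eq:psi}
\max(t,\Phi(d))\le\Psi(t,d)\le\Phi(d)+E\big(t-\tfrac12(\zeta+\zeta')\big)^+ .
\end{equation}

We first bound $z$ from below. Let $u\ge0$ be smooth with compact support in $(0,1)$ and $\|u\|_2=1$. Put $u_\tau(x)=\tau^{-1/2}u(x/\tau)$. For $x,y$ in the support of $u_\tau$, the number $s-\tau$ is below a fixed negative multiple of $\tau$. By (\ref{eq:psi}) and the third moment, $k=e^{-\rho\Phi(d)}(1-\varepsilon s+o(\tau^{-2}))$ uniformly there. Also $\tau^2D_\rho(u_\tau)\to\frac12\sigma^2\int u'^2$ by dominated convergence. Thus
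\[
\frac z{z_\infty}\ge\frac{\langle u_\tau,Ku_\tau\rangle}{z_\infty}=1-\frac{J(u)+o(1)}{\tau^2},\qquad
J(u)=\int\big(\tfrac12\sigma^2u'^2+\beta xu^2\big).
\]
The infimum of $J$ over these $u$ is $\Lambda(\beta)$. Hence
\begin{equation}\label{eq:low}
\limsup\tau^2(1-z/z_\infty)\le\Lambda(\beta).
\end{equation}

For the opposite bound, let $\chi(s)=s^+\wedge\tau$ and $r=\rho-|\varepsilon|$. We have $(s-\tau)^+\le\Psi(s-\tau,d)$ and $s^-\le(x^-+y^-)/2$. For large $\tau$ this gives
\[
h\ge\varepsilon\chi(s)+r\Phi(d)+W,\qquad
W=\tfrac12\big[\Psi(s-\tau,d)-\Phi(d)\big]+\tfrac14(x^-+y^-)\ge0 .
\]
By (\ref{eq:psi}) there is a constant $A$ such that $W\ge1$ whenever $|d|\le1$ and $x\notin[-A,\tau+A]$. Since $\varepsilon\chi=O(\tau^{-2})$,
\[
e^{-\varepsilon\chi-W}\le1-\varepsilon\chi-\tfrac121\{W\ge1\}+O(\tau^{-4}).
\]
Inserting this in $z=\langle\phi,K\phi\rangle$ gives
\begin{equation}\label{eq:up}
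1-\frac z{z_\infty}\ge D_r(\phi)+\iint a_r(d)\big[\tfrac121\{W\ge1\}+\varepsilon\chi(s)\big]\phi(x)\phi(y)\,dx\,dy-O(\tau^{-3}).
\end{equation}
By (\ref{eq:low}), both $D_r(\phi)$ and the integral over $\{W\ge1\}$ are $O(\tau^{-2})$. Since $(\phi(x)-\phi(y))^2+\phi(x)\phi(y)\ge\frac34\phi(x)^2$, the integral of $\phi^2$ outside $[-A,\tau+A]$ is also $O(\tau^{-2})$.

Put $\psi_\tau=\sqrt\tau\phi(\tau\,\cdot)$, with unitary Fourier transform $\hat\psi_\tau$. Let $\hat a_r$ be the characteristic function of $a_r$. Then
\[
\tau^2D_r(\phi)=\int\tau^2\big(1-\hat a_r(\omega/\tau)\big)|\hat\psi_\tau(\omega)|^2d\omega .
\]
The multiplier tends to $\sigma^2\omega^2/2$. It is at least a constant times $\min(\omega^2,\tau^2)$, because $a_r$ is bounded below on $[-1,1]$. So along any sequence $\tau\to\infty$, both $\psi_\tau^2$ and $|\hat\psi_\tau|^2$ are tight. A bounded family with these two properties is relatively compact in $L^2$ (Pego, 1985).

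Let $u$ be the limit along a subsequence. It is nonnegative, has norm one and vanishes outside $[0,1]$. By Fatou's lemma $u\in H^1(\R)$, so $u(0)=u(1)=0$, and $\liminf\tau^2D_r(\phi)\ge\frac12\sigma^2\int u'^2$. Since $|\chi(s)-\chi(x)|\le|d|/2$ and $D_r(\phi)\to0$,
\[
\tau^2\varepsilon\iint a_r(d)\chi(s)\phi(x)\phi(y)\,dx\,dy\to\beta\int xu^2 .
\]
Along the subsequence, (\ref{eq:up}) now gives $\liminf\tau^2(1-z/z_\infty)\ge J(u)\ge\Lambda(\beta)$. Together with (\ref{eq:low}) this proves the first claim and shows that $J(u)=\Lambda(\beta)$. Hence $u=\psi$, which proves the second. $\blacksquare$

\end{document}
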